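# Confidence Sets for the Dates of a Gaussian Autoregressive Bubble When Prices Trigger the Breaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on the emergence, collapse, and recovery dates of a bubble when the dates may be arbitrary stopping times. In a four-regime Gaussian autoregression with unknown coefficients and variance, we construct a joint confidence set that has finite-sample coverage under every timing rule. We then determine the cost of this guarantee when the explosive and collapsing roots deviate moderately from unity and both regimes last a positive fraction of the sample of size $T$. Where fixed emergence and recovery dates cannot be estimated exactly, and apart from one knife-edge case, their usual rates must be inflated by $\log T$ and $\sqrt{\log T}$, respectively. These lower bounds hold on average over fixed dates, and sets of smaller order have vanishing coverage under some timing rule. Over all timing rules, the minimax length for the emergence date is $\log\log T/(2\rho_a)$, where $1+\rho_a$ is the explosive root. The three leading constants are sharp up to a factor equal to the confidence level, and the proposed set attains them simultaneously.

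## 1. Introduction

The recursive unit root tests of Phillips, Wu and Yu (2011) and Phillips, Shi and Yu (2015) have made the detection of explosive episodes a routine exercise. A second literature asks when such an episode began and ended. Least squares estimators of the emergence, collapse, and recovery dates are studied by Harvey, Leybourne and Sollis (2017), Pang et al. (2018), Pang, Du and Chong (2021), and Kurozumi and Skrobotov (2023). Sarkar and Wells (2026) consider date-stamping under stochastic volatility. Kurozumi and Skrobotov (2025) (hereafter KS) construct confidence sets for the three dates. Following Elliott and Müller (2007) and Eo and Morley (2015), they invert tests for the location of each break, pairing a statistic that looks forward from the hypothesized date with one that looks backward. Their sets are asymptotic and treat each date separately.

This theory takes the dates to be constants, whereas economic models of bubbles often make them depend on prices. In Evans (1991), a bubble enters its eruptive phase when it crosses a threshold. In Barberis et al. (2018), a run of good news attracts extrapolative investors. Policy dates, such as the central bank announcements examined by KS, may also respond to the market. In these cases a break date is a stopping time. The shocks that follow it have their usual distribution, but the shocks that precede it do not, because they helped to select the date.

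In this article, we determine what can be learned about such dates when the timing rule is unknown. We first characterize the valid confidence sets in a general single-break model with known dynamics. Excluding dates that are too late turns out to be exactly as difficult as detecting a temporary break at an unknown date. We then construct a joint confidence set for the three bubble dates. Under Gaussian shocks, it is valid for every sample size and timing rule, however weak the bubble is.

Our main results concern length. Let the explosive and collapsing roots be $1+\rho_a=1+a/T^{\alpha}$ and $1-\rho_b=1-b/T^{\beta}$ with $0<\alpha,\beta<1$, and let both regimes last a positive fraction of the sample. Table 1 summarizes the results. There, $y_{T_e}$ is the level at emergence, $\sigma^2$ is the variance of the shocks, and $W$ is a standard Brownian motion.

**Table 1.** Estimation errors under fixed timing and lengths of the proposed sets

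| Date and setting | Least squares error, fixed dates | Length of the proposed set |
|---|---|---|
| Emergence, $y_{T_e}$ of order $\sqrt T$, $\alpha<1/2$ | none | at most one point |
| Emergence, $y_{T_e}$ of order $\sqrt T$, $\alpha\ge1/2$ | $T^{2\alpha-1}$ | $4(1-\alpha)\sigma^2\log T/(\rho_a^2y_{T_e}^2)$ † |
| Emergence, worst timing rule | – | $\log\log T/(2\rho_a)$ † |
| Collapse; recovery with $\alpha<\beta$ | none | at most one point |
| Recovery, fixed dates, $\alpha>\beta$ | $T^{\beta}$ | $\rho_b^{-1}\{2(1-\beta)\log T/\int_0^1W^2\}^{1/2}$ † |
| Recovery, worst timing rule | – | $O(\sqrt{\log T}/\rho_b)$ |

No set with coverage $1-\delta$ under every timing rule improves on the entries marked † by more than the factor $1-\delta$ in truncated expected length, even if the coefficients and the variance are known. In the second and fifth rows, this lower bound holds on average over an interval of fixed dates. The bounds have a common explanation: a break triggered by prices can generate asymptotically the same data as a break that occurred earlier. For the same reason, sets that have the usual fixed-date rates in these two rows have coverage tending to zero under some timing rule.

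Several ingredients come from earlier work. Change points that depend on past observations appear in sequential detection in Ritov (1990) and Moustakides (2008), where the criterion is the detection delay. The finite-sample confidence sets of Saha and Ramdas (2025) and Hore and Ramdas (2026) concern a nonrandom change point, although the former allow a random end of the sample. Our construction uses the normal mixture martingale of Robbins (1970) and a multiscale scan of residuals in the spirit of Dümbgen and Spokoiny (2001) and Frick, Munk and Sieling (2014). Multiscale intervals carry logarithmic factors that likelihood ratio sets for a fixed date avoid (Siegmund, 1988). Our lower bounds show that such factors are necessary in the bubble model once timing is endogenous. They rest on turning the truncated likelihood ratio argument of multiscale testing into a timing rule.

Section 2 sets out the model. Section 3 constructs the confidence sets and bounds their lengths, and Section 4 gives the lower bounds. Section 5 concludes. All proofs are in the appendix.

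## 2. Model and Assumptions

We write the four-regime model of KS as

$$
\Delta y_t=\theta_ty_{t-1}+\varepsilon_t,\qquad 
\theta_t=\rho_a\mathbf 1\{T_e<t\le T_c\}-\rho_b\mathbf 1\{T_c<t\le T_r\},\qquad t=1,\dots,T. \tag{1}
$$

The process is a random walk until the emergence date $T_e$. It has root $\phi_a:=1+\rho_a$ until the collapse date $T_c$ and root $\phi_b:=1-\rho_b$ until the recovery date $T_r$. It is a random walk thereafter.

**Assumption 1.** *The quantities $y_0$, $\sigma>0$, and $\rho_a,\rho_b\in[0,1]$ are constants. There is a filtration $\{\mathcal F_t\}$ such that $\varepsilon_t$ is $\mathcal F_t$-measurable, distributed as $N(0,\sigma^2)$, and independent of $\mathcal F_{t-1}$. The dates $0\le T_e\le T_c\le T_r\le T$ are stopping times of $\{\mathcal F_t\}$.*

We call the triple of stopping times a *timing rule*. The filtration may contain information that the econometrician does not observe. The asymptotic results also require the following assumption.

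**Assumption 2.** *$\rho_a=a/T^\alpha$ and $\rho_b=b/T^\beta$, and almost surely $T_c-T_e\ge\kappa T$ and $T_r-T_c\ge\kappa T$. The constants $a,b,\kappa>0$, $\alpha,\beta\in(0,1)$, $y_0$, and $\sigma$ do not depend on $T$.*

We say that the dates are *fixed* if they are nonrandom, satisfy Assumption 2, and also satisfy $T_e\ge\kappa T$ and $T-T_r\ge\kappa T$.

A confidence set is a function of the data and, possibly, of a random number independent of $\mathcal F_T$. Given $\delta\in(0,1)$, we call it *valid* if it covers its target with probability at least $1-\delta$ under every timing rule. The length $|C|$ of a set is the number of dates in it. Its diameter is $\operatorname{diam}C:=\max C-\min C$, taken to be zero if $C$ is empty.

## 3. Construction of the Confidence Sets

### 3.1 Confidence Sets for a Single Endogenous Break Date

We begin with a general model that shows what validity requires. Let $\tau\in\{0,\dots,T\}$ be a stopping time. Given $\mathcal F_{t-1}$, let $y_t$ have distribution $p_t(\cdot\mid y_1,\dots,y_{t-1})$ if $t\le\tau$ and $q_t(\cdot\mid y_1,\dots,y_{t-1})$ if $t>\tau$. The kernels are known but otherwise arbitrary.

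Write $P_s$ for the law of the data when $\tau=s$, and $P_\infty$ for the law without a break. Write $P_{s,t}$ for the law under a temporary break, in which $q$ applies on $(s,t]$ and $p$ applies elsewhere. For a confidence set $C$, let $g_t(y_1,\dots,y_t)$ be the probability that $t\notin C$ when the remaining observations are drawn from $q$. For a test $\psi(y_1,\dots,y_T)\in[0,1]$, let $\psi_t(y_1,\dots,y_t)$ be its expectation when the remaining observations are drawn from $p$.

**Theorem 1.** *In this model:*

*(i) $C$ is valid if and only if there is a test $\psi$ with $E_\infty\psi\le\delta$ such that $g_t\le\psi_t$ for all $t$.*

*(ii) In that case,*
$$P_s(t\notin C)\le E_{s,t}\psi\qquad\text{for all }s\le t .$$
*Conversely, for every test $\psi$ with $E_\infty\psi\le\delta$, some valid $C$ attains equality for all $s\le t$.*

The martingale argument behind (i) is the one that represents admissible sequential tests by terminal tests (Ramdas et al., 2020; Koning and van Meer, 2025, Proposition 2). Part (ii) is its implication for dating. With a nonrandom date, validity requires only $E_\infty g_t\le\delta$, so each $t$ may have its own test. With an endogenous date, one test must serve every $t$. In particular, the largest weighted average of the probabilities $P_s(t\notin C)$, $s\le t$, is exactly the Neyman–Pearson power against the corresponding mixture of temporary breaks.

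### 3.2 Joint Confidence Set for the Three Dates

Theorem 1 suggests retaining a forward test at each hypothesized date and replacing the backward tests by a single scan of the sample.

A *candidate* is a vector $(k_e,k_c,k_r,d_a,d_b)$ with integers $0\le k_e\le k_c\le k_r\le T$ and $d_a,d_b\in[0,1]$. Let $\vartheta_t$ be the coefficient obtained by substituting it for $(T_e,T_c,T_r,\rho_a,\rho_b)$ in (1), and let $e_t:=\Delta y_t-\vartheta_ty_{t-1}$. Define

$$
S_{s,t}:=\sum_{u=s+1}^ty_{u-1}e_u,\qquad V_{s,t}:=\sum_{u=s+1}^ty_{u-1}^2,\qquad 
\bar\sigma^2:=\frac{\sum_{t=1}^Te_t^2}{\chi^2_{T,\delta/3}},
$$

where $\chi^2_{T,\delta/3}$ is the $\delta/3$ quantile of the chi-square distribution with $T$ degrees of freedom. For $c\ge0$, let

$$
Q_{s,t}(c):=\frac{cS_{s,t}^2}{\bar\sigma^2(\bar\sigma^2+cV_{s,t})}-\log\Big(1+\frac{cV_{s,t}}{\bar\sigma^2}\Big). \tag{2}
$$

This is twice the logarithm of the likelihood ratio for a shift of the coefficient on $(s,t]$, averaged over a $N(0,c)$ shift.

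Let $J:=\lfloor\log_2T\rfloor+1$. We *accept* a candidate if $\bar\sigma>0$ and it passes two groups of tests. The forward tests require

$$
\max_{k\le t\le T}Q_{k,t}(c)<2\log\frac{18}{\delta}\qquad\text{for }c=d^2\text{ and }c=\frac{d^2}{\log T}, \tag{3}
$$

for each $(k,d)\in\{(k_e,d_a),\,(k_c,d_a+d_b),\,(k_r,d_b)\}$. The scan requires

$$
\max_{s\le t\le T}Q_{s,t}(4^{-i})<2\log\frac{3J^2\lceil T/2^j\rceil}{\delta} \tag{4}
$$

for all $i,j\in\{0,\dots,J-1\}$ and all multiples $s$ of $2^j$ in $[0,T)$.

Let $\hat C$ be the set of triples $(k_e,k_c,k_r)$ that belong to some accepted candidate, and let $\hat C_e$, $\hat C_c$, and $\hat C_r$ be its projections. The inequalities are strict and continuous in $(d_a,d_b)$, so rational coefficients suffice and the sets are measurable.

**Theorem 2.** *Suppose Assumption 1 holds. For every $T\ge3$ and every timing rule,*
$$P\big((T_e,T_c,T_r)\in\hat C\big)\ge1-\delta .$$

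Theorem 2 requires neither trimming nor preliminary date estimates, and it covers local-to-unity roots. It provides a joint confidence set of the kind left open in Remark 2 of KS. It also gives a level-$\delta$ test of the hypothesis that a bubble emerged at an observed policy date, even if the policy responded to past prices: reject when that date lies outside $\hat C_e$.

### 3.3 Lengths of the Confidence Sets

Let $\gamma_e:=2-2\alpha$ and $\gamma_r:=1-\beta$, and define

$$
m_e:=\frac{2\sigma^2\gamma_e\log T}{\rho_a^2y_{T_e}^2},\qquad 
m_r:=\frac{\sqrt{2\gamma_r\log T}}{\rho_b},\qquad 
n_e:=\frac{\log\log T}{2\rho_a}. \tag{5}
$$

We first bound the lengths under arbitrary timing.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and let $\eta>0$. There is a constant $K$ such that (i)–(iii) hold with probability tending to one, uniformly over timing rules.*

*(i) $\hat C_c\subset\{T_c\}$. If $\alpha<\beta$, then also $\hat C_r\subset\{T_r\}$.*

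*(ii) $\operatorname{diam}\hat C_e\le(1+\eta)n_e$.*

*(iii) $\operatorname{diam}\hat C_r\le Km_r$.*

*Along any sequence of timing rules with $T/y_{T_e}^2=O_p(1)$, the following also holds with probability tending to one.*

*(iv) $\hat C_e\subset\{T_e\}$ if $\alpha<1/2$, and $\operatorname{diam}\hat C_e\le(1+\eta)m_e$ if $\alpha\ge1/2$.*

Next, we locate the sets when the dates happen to be fixed. We treat two cases in a common notation.

- **Case E:** $\alpha\ge1/2$ and $(\tau,\rho,\gamma,m,\hat C_\tau):=(T_e,\rho_a,\gamma_e,m_e,\hat C_e)$.
- **Case R:** $\alpha>\beta$ and $(\tau,\rho,\gamma,m,\hat C_\tau):=(T_r,\rho_b,\gamma_r,m_r,\hat C_r)$.

For $0<x\le1$, let $\ell(x)$ be the largest integer $n\in[0,\,T^{1-\gamma}(\log T)^2]$ such that

$$
\frac{\rho^2V_{\tau,\tau+n}}{2\sigma^2}\le x\gamma\log T. \tag{6}
$$

The left side is the conditional Kullback–Leibler information accumulated in the first $n$ periods of the new regime. Let $H(x):=x$ in Case E and $H(x):=\{x/\int_0^1W^2(r)\,dr\}^{1/2}$ in Case R.

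**Theorem 4.** *Suppose Assumptions 1 and 2 hold and the dates are fixed. In Cases E and R, $\ell(x)/m\Rightarrow H(x)$ for each $x\in(0,1]$, and for every $\eta>0$,*
$$P\big(\hat C_\tau\subset[\tau-\eta m,\ \tau+\ell(1)+\eta m]\big)\to1 .$$

To first order, the sets therefore lie to the right of the true date. The forward tests remove early dates quickly. Late dates are removed once the information reaches $\gamma\log T$.

## 4. Lower Bounds for the Length of the Confidence Sets

### 4.1 Endogenous Timing That Imitates Exogenous Timing

Consider Case E or Case R. Let the other two dates be nonrandom, and let $\mathcal S$ be the set of integers in $[\lambda T,\lambda'T]$ for constants $\lambda<\lambda'$. Suppose that $\tau=s$ gives a triple of fixed dates for every $s\in\mathcal S$. Let $\bar P$ denote the *exogenous model*, in which $\tau$ is uniform on $\mathcal S$ and independent of the shocks. Write $\mathbf y:=(y_1,\dots,y_T)$.

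**Theorem 5.** *Suppose Assumptions 1 and 2 hold, and let $0<x<1$. In Cases E and R, there is a sequence of timing rules with the following properties. The date under study is a stopping time $\tau^*$, and the other two dates are unchanged. The total variation distance between the law of $(\mathbf y,\tau^*)$ under this rule and the law of $(\mathbf y,\tau+\ell(x))$ under $\bar P$ tends to zero.*

No test can distinguish the two models asymptotically, yet they assign to the same data dates that differ by $\ell(x)$. Any set with $\max C\le\tau+o_p(m)$ under $\bar P$ therefore covers $\tau^*$ with probability tending to zero. This includes every set that lies within $O_p(T^{2\alpha-1})$ of an exogenous emergence date, or within $O_p(T^\beta)$ of an exogenous recovery date.

The rule is explicit. In Case E, let

$$
\Lambda_{s,t}:=\exp\Big\{\frac{\rho_a}{2\sigma^2}\Big(2\sum_{u=s+1}^ty_{u-1}\Delta y_u-\rho_a\sum_{u=s+1}^ty_{u-1}^2\Big)\Big\}.
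$$

For each $s\in\mathcal S$, open a window at $s$ with its length determined as in (6). When the window closes at time $t$, add $\Lambda_{s,t}/|\mathcal S|$ to a running total. The bubble starts when the total reaches an independent uniform threshold. For positive prices, $\Lambda_{s,t}$ is large after a sustained rise, so this is a momentum trigger. The expression in parentheses is the one underlying the likelihood ratio tests of KS.

### 4.2 Optimality of the Proposed Confidence Sets

In the next theorem, sets and estimators may use knowledge of $\rho_a$, $\rho_b$, and $\sigma$.

**Theorem 6.** *Suppose Assumptions 1 and 2 hold.*

*(i) In Cases E and R, every sequence of valid confidence sets for $\tau$ satisfies, for each $z>0$,*
$$\liminf_{T\to\infty}\bar E\min\Big(\frac{|C|}{m},z\Big)\ge(1-\delta)\,E\min(H(1),z).$$
*Moreover, there is a sequence of timing rules under which every set with $|C|/m\to0$ in $\bar P$-probability has coverage tending to zero.*

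*(ii) For every $\alpha\in(0,1)$ and $\kappa\le1/4$, every sequence of valid confidence sets for $T_e$ satisfies*
$$\liminf_{T\to\infty}\ \sup E\min\Big(\frac{|C|}{n_e},1\Big)\ge1-\delta,$$
*where the supremum is over timing rules satisfying Assumption 2. Moreover, there is a sequence of such rules under which every estimator $\hat T_e$ satisfies*
$$\limsup_{T\to\infty}P(|\hat T_e-T_e|\le zn_e)\le2z\qquad\text{for all }z>0 .$$

By Theorems 4 and 3(ii), the corresponding upper limits for the proposed sets are at most $E\min(H(1),z)$ and $1$. The remaining factor $1-\delta$ reflects only the option of reporting an empty set. Indeed, one can compute $\hat C$ with $\delta'<\delta$ and discard it with probability $(\delta-\delta')/(1-\delta')$. The result is valid and approaches the bounds as $\delta'\downarrow0$. Both bounds in Theorem 6 are thus exact infima.

Part (i) and Theorem 3(iii) also show that $T^\beta\sqrt{\log T}$ is the minimax order of length for the recovery date when $\alpha>\beta$. Part (ii) shows that no estimator of $T_e$ is consistent under all timing rules, even for $\alpha<1/2$. Its proof uses a rule that starts the bubble while the random walk is near zero, possibly early in the sample. When $y_{T_e}$ is of order $\sqrt T$, the proposed set automatically has the shorter length in Theorem 3(iv).

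## 5. Concluding Remarks

Joint inference on the three dates of a Gaussian bubble is possible without a model of what triggers them. Under Assumption 2, endogenous timing leaves the collapse date exactly identifiable in large samples. In Cases E and R, it imposes an unavoidable cost on the upper confidence limits for the other two dates, and we have determined this cost to first order.

The results assume homoskedastic normal shocks. The critical values in (3) and (4) come from union bounds and are likely to be conservative in short samples. We have not studied their numerical performance or fast algorithms for the inversion. For the recovery date, the worst-case constant remains open, as does a lower bound when $\alpha=\beta$.

## Appendix

Throughout, $L:=\log T$. The letter $K$ denotes constants that may change from line to line but do not depend on $T$, the timing rule, or the candidate. We use Ville's inequality: a nonnegative martingale that starts at one ever reaches $z$ with probability at most $1/z$. The statistic (2) is unchanged when the data are rescaled, so we set $\sigma=1$ in the proofs of Theorems 2–6.

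**Proof of Theorem 1:** (i) Under any timing rule, the observations after $\tau$ are drawn from $q$, so $P(\tau\notin C)=Eg_\tau$. Those up to $\tau$ are drawn from $p$, so $\psi_{t\wedge\tau}$ is an $\mathcal F_t$-martingale. Hence $g_t\le\psi_t$ implies $P(\tau\notin C)\le E\psi_\tau=\psi_0\le\delta$.

Conversely, let $C$ be valid. Write $p_{t+1}f$ for the integral of $f$ over $y_{t+1}$ with respect to $p_{t+1}$. Define pointwise the Snell envelope
$$\bar g_T:=g_T,\qquad \bar g_t:=\max(g_t,\,p_{t+1}\bar g_{t+1}).$$
The rule $\tau:=\min\{t:\bar g_t=g_t\}$ has $Eg_\tau=\bar g_0$, so $\bar g_0\le\delta$.

Put $G_t:=1-\bar g_t$, so that $0\le G_t\le p_{t+1}G_{t+1}$. Let $M_0:=G_0$ and $M_{t+1}:=M_tG_{t+1}/p_{t+1}G_{t+1}$, with $M_{t+1}:=0$ if the denominator vanishes. By induction, $0\le M_t\le G_t$ and $p_{t+1}M_{t+1}=M_t$. The test $\psi:=1-M_T$ therefore has $\psi_t=1-M_t\ge g_t$ and $\psi_0=\bar g_0\le\delta$.

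(ii) For $s\le t$, we have $P_s(t\notin C)=E_sg_t\le E_s\psi_t=E_{s,t}\psi$. Given $\psi$, take $C:=\{t:\psi_t<U\}$, where $U$ is uniform on $(0,1)$ and independent of $\mathcal F_T$. Then $g_t=\psi_t$, so $C$ is valid and equality holds. ∎

**Proof of Theorem 2:** Consider the candidate formed by the true dates and coefficients. It has $e_t=\varepsilon_t$, so $P(\bar\sigma<1)=\delta/3$. Let $S^0_{s,t}:=\sum_{u=s+1}^ty_{u-1}\varepsilon_u$, where sums are zero for $t\le s$. For any stopping time $s$ and constant $c\ge0$,

$$
M_t:=\int\exp\Big(\xi S^0_{s,t}-\frac{\xi^2}{2}V_{s,t}\Big)N(0,c)(d\xi)
=\frac{1}{\sqrt{1+cV_{s,t}}}\exp\frac{c(S^0_{s,t})^2}{2(1+cV_{s,t})} \tag{A.1}
$$

is a nonnegative martingale that starts at one. The quantity $\exp\{Q_{s,t}(c)/2\}$ is the same integral with the exponent divided by $\bar\sigma^2$. On $\{\bar\sigma\ge1\}$, Jensen's inequality bounds it by $M_t^{1/\bar\sigma^2}\le\max(1,M_t)$.

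We apply Ville's inequality to each test. The six tests in (3) start at stopping times and contribute at most $6\delta/18$. For each of the $J^2$ pairs $(i,j)$, the $\lceil T/2^j\rceil$ tests in (4) together contribute at most $\delta/(3J^2)$. The true candidate is thus rejected with probability at most $\delta$. ∎

In the remaining proofs, Assumptions 1 and 2 hold and $T$ is sufficiently large.

**Lemma A.1.** *There is an event $\mathcal A$, whose probability tends to one uniformly over timing rules, on which the following hold for all $0\le s<t\le T$:*

$$(S^0_{s,t})^2\le(1+V_{s,t})\{\log(1+V_{s,t})+4L\}, \tag{A.2}$$

$$\Big|\sum_{u=s+1}^t\varepsilon_u\Big|\le3\sqrt{(t-s)L},\qquad\Big|\frac1T\sum_{u=1}^T\varepsilon_u^2-1\Big|\le\frac1L, \tag{A.3}$$

$$\sum_{u=s+1}^t(\Delta y_u)^2\ge\frac{t-s}2\quad\text{if }t-s\ge L^2, \tag{A.4}$$

$$(\rho S^0_{\tau,t})^2\le(1+\rho^2V_{\tau,t})\{\log(1+\rho^2V_{\tau,t})+\log L\}\quad\text{for }(\tau,\rho)=(T_e,\rho_a),\ (T_r,\rho_b), \tag{A.5}$$

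$$\min(|y_{T_c-1}|,|y_{T_c}|)\ge\exp(T^{1-\alpha}/K),\qquad\log(1+V_{0,T})+4L\le B:=KT^{1-\alpha}. \tag{A.6}$$

**Proof:** For (A.2), apply Ville's inequality to (A.1) with $c=1$ and threshold $T^2$ for each $s$. For (A.5), use $s=\tau$, $c=\rho^2$, and threshold $\sqrt L$. The Gaussian tail bound and Chebyshev's inequality give (A.3). Since $\Delta y_u$ is conditionally normal with unit variance, $E[\exp\{-(\Delta y_u)^2\}\mid\mathcal F_{u-1}]\le3^{-1/2}$. Thus (A.4) fails for a given pair with probability at most $(e/3)^{(t-s)/2}$, and a union bound applies.

For (A.6), let $n:=\lceil\kappa T\rceil-1$ and $\xi:=y_{T_e}+\sum_{i=1}^n\phi_a^{-i}\varepsilon_{T_e+i}$. Given $\mathcal F_{T_e}$, $\xi$ is normal with variance at least $1/4$, so $P(|\xi|<2/T)\le K/T$. For $t\in\{T_c-1,T_c\}$, (A.3) gives
$$|\phi_a^{-(t-T_e)}y_t-\xi|\le3\sqrt L\,\phi_a^{-n}/\rho_a\le1/T .$$
Hence $|y_t|\ge\phi_a^n/T$ when $|\xi|\ge2/T$, which is the first bound. The second follows from $\max_t|y_t|\le\phi_a^T(|y_0|+3T\sqrt L)$. ∎

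In the next two lemmas, the $o(\cdot)$ terms are bounded by nonrandom sequences that do not depend on the candidates or the timing rule.

**Lemma A.2.** *On $\mathcal A$, every accepted candidate has $\bar\sigma^2=1+o(1)$, $k_e<k_c=T_c<k_r$, $|d_a-\rho_a|<1/T$, and $|d_b-\rho_b|<1/T$. If $\theta_u-\vartheta_u$ equals a constant $D$ on $(s,t]$ and $|D|\ge1/T$, then*
$$D^2V_{s,t}\le KL. \tag{A.7}$$

**Proof:** Consider an interval on which $\theta_u-\vartheta_u=D$, and omit its endpoints from the notation. Then $|D|\le2$ and $S=S^0+DV$. Put $X:=D^2V$. By (A.2) and (A.6), $|DS^0|\le\sqrt{(4+X)B}$. The interval contributes $2DS^0+X$ to $\sum e_u^2-\sum\varepsilon_u^2$, and this contribution lies between $-(4+B)$ and $2X+4+B$.

The sample splits into at most seven such intervals. Let $\bar X$ be the largest of their values of $X$. Since $B=o(T)$ and $\chi^2_{T,\delta/3}/T\to1$,
$$1-o(1)\le\bar\sigma^2\le1+o(1)+15\bar X/T .$$
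The lower bound and (4) with $i=j=0$ give $S^2\le\bar\sigma^2(\bar\sigma^2+V)\{\log(1+V)+4L\}$. Combining this with (A.2) and $X\le|DS|+|DS^0|$, we obtain
$$X^2\le K\bar\sigma^2(\bar\sigma^2+X)\{\log(1+V)+4L\}. \tag{A.8}$$
Therefore $\bar X\le K\bar\sigma^2B\le KB(2+15\bar X/T)$. It follows that $\bar X\le KB$ and $\bar\sigma^2=1+o(1)$. If $|D|\ge1/T$, then $\log(1+V)\le\log(1+X)+2L$, and (A.8) yields (A.7).

Finally, apply (A.7) to the single observations $u=T_c$ and $u=T_c+1$. By (A.6), we must have $|\vartheta_{T_c}-\rho_a|<1/T$ and $|\vartheta_{T_c+1}+\rho_b|<1/T$. Thus $\vartheta_{T_c}>0>\vartheta_{T_c+1}$, which gives the remaining claims. ∎

From now on, $(\tau,\rho)$ stands for $(T_e,\rho_a)$ or $(T_r,\rho_b)$, and $v_{s,t}:=\rho^2V_{s,t}$. The *date* of a candidate is $k_e$ or $k_r$ accordingly. By Lemma A.2 and (3) with $c=d^2$, an accepted candidate with date $k$ satisfies, on $\mathcal A$,

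$$(\rho S_{k,t})^2\le K(1+v_{k,t})\log(2+v_{k,t})\qquad\text{for }t\ge k. \tag{A.9}$$

**Lemma A.3.** *Let $k'$ be the date of an accepted candidate. Let $k<k'$ be either the date of another accepted candidate or the true date $\tau$. On $\mathcal A$, uniformly over integers $1\le h\le k'-k$,*
$$v_{k+h-1,k'}\le2\log(T/h)+o(L).$$
*In particular, $v_{k,k'}\le KL$.*

**Proof:** Let $S$ and $S'$ refer to the candidates with dates $k$ and $k'$, where the first is the true candidate if we use the true date. By Lemma A.2, on $(k,k']$ the first candidate is in the regime just after the break and the second is in the regime just before it. Their coefficients differ there by a constant $\rho(1+o(1))$. Hence, for $k\le s<k'$,

$$(1+o(1))\,v_{s,k'}=\rho S'_{s,k'}-\rho S_{k,k'}+\rho S_{k,s}. \tag{A.10}$$

Choose $i<J$ with $\rho/2<2^{-i}\le\rho$. If $s$ is a multiple of $2^j$, then (4) gives

$$(\rho S'_{s,k'})^2\le(1+o(1))(4+v_{s,k'})\{2\log(T/2^j)+\log(2+v_{s,k'})+K\log L\}. \tag{A.11}$$

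First take $j=0$ and $s=k$. Together with (A.9) or (A.5), these relations give $v_{k,k'}^2\le K(4+v_{k,k'})\{L+\log(2+v_{k,k'})\}$, so $v_{k,k'}\le KL$. The last two terms in (A.10) are consequently $O(\sqrt{L\log L})$ for every $s$.

Now choose $j$ with $2^j\le h<2^{j+1}$, and a multiple $s$ of $2^j$ in $[k,k+h-1]$. By (A.10) and (A.11),
$$v_{s,k'}\le\sqrt{2v_{s,k'}\log(T/h)}+o(L)\le\tfrac12v_{s,k'}+\log(T/h)+o(L).$$
The claim follows because $v_{k+h-1,k'}\le v_{s,k'}$. ∎

**Proof of Theorem 3:** We work on $\mathcal A$ and may assume that $\hat C$ is nonempty.

(i) The claim for $T_c$ is part of Lemma A.2. If $\alpha<\beta$, then $\log\phi_b^T\ge-2bT^{1-\beta}$ and $T^{1-\beta}=o(T^{1-\alpha})$. By (A.3) and (A.6), $|y_t|\ge\phi_b^T|y_{T_c}|-3T\sqrt L\ge T^2$ for all $t\ge T_c$. If $k_r\ne T_r$, any observation between the two dates violates (A.7).

(ii) Let $k$ and $k'$ be the smallest and largest elements of $\hat C_e$, and let $\rho=\rho_a$. For any candidate whose coefficient equals a constant $\vartheta$ on $(k,t]$,

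$$y_t^2=y_k^2+2\vartheta V_{k,t}+2S_{k,t}+\sum_{u=k+1}^t(\Delta y_u)^2. \tag{A.12}$$

Apply this to an accepted candidate with date $k$, for which $\vartheta=\rho(1+o(1))$ on $(k,k']$. Fix a small $\epsilon>0$. By (A.9), $|\rho S_{k,t}|\le\epsilon v_{k,t}+K_\epsilon$ for a constant $K_\epsilon$. Let $K':=4K_\epsilon+4$. For $k+K'/\rho\le t<k'$, (A.4) and (A.12) give
$$\rho y_t^2\ge(2-3\epsilon)v_{k,t}-2K_\epsilon+K'/2\ge(2-3\epsilon)(1+v_{k,t}).$$
Since $v_{k,t+1}-v_{k,t}=\rho^2y_t^2$, the quantity $1+v_{k,t}$ grows by a factor of at least $1+(2-3\epsilon)\rho$ at each such $t$. Lemma A.3 then implies
$$(k'-k-K'/\rho-1)\log\{1+(2-3\epsilon)\rho\}\le\log(1+KL).$$
Taking $\epsilon$ small proves (ii).

(iii) Let $k$ and $k'$ be the extreme elements of $\hat C_r$, and put $n:=k'-k$ and $\rho=\rho_b$. Take an accepted candidate with date $k$. Because $v_{k,k'}\le KL$, the test (3) with $c=d_b^2/L$ gives $|S_{k,t}|\le K\sqrt L/\rho$ for $k\le t\le k'$. Suppose that $n$ exceeds a sufficiently large multiple of $\sqrt L/\rho$. Then (A.4) and (A.12) with $\vartheta=0$ give
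$$y_t^2\ge n/4-K\sqrt L/\rho\ge n/8\qquad\text{for }k+n/2\le t<k'.$$
Hence $\rho^2n^2/24\le v_{k,k'}\le KL$. In either case, $n\le K\sqrt L/\rho$.

(iv) Let $\rho=\rho_a$ and $n:=\lceil L^{3/2}T^{2\alpha-1}\rceil$, so that $n\rho\to0$ and $nL/T\to0$. By (1) and (A.3), $\max|y_t-y_{T_e}|\le n\rho\max|y_t|+3\sqrt{nL}$, where the maxima are over $t\ge0$ with $|t-T_e|\le n$. Since $T/y_{T_e}^2=O_p(1)$,

$$\max_{t\ge0,\ |t-T_e|\le n}|y_t/y_{T_e}-1|=o_p(1). \tag{A.13}$$

Suppose that an accepted date were at distance at least $n$ from $T_e$. On the interval between them, $D^2V$ would be at least $(1+o_p(1))a^2L^{3/2}y_{T_e}^2/T$, which contradicts (A.7) with probability tending to one. Thus $\hat C_e\subset(T_e-n,T_e+n)$. If $\alpha<1/2$, then $n=1$ and we are done.

If $\alpha\ge1/2$, let $h:=\lceil T^{2\alpha-1}\rceil$, so that $\log(T/h)=\gamma_eL+O(1)$. Kolmogorov's inequality gives $y_{T_e}=O_p(\sqrt T)$, and hence $h=o_p(m_e)$. For $k<k'$ as in Lemma A.3, either $k'-k<h$ or, by (A.13),

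$$(k'-k-h+1)\rho^2y_{T_e}^2(1+o_p(1))\le2\gamma_eL+o(L). \tag{A.14}$$

In both cases, $k'-k\le(1+o_p(1))m_e$. ∎

**Proof of Theorem 4:** *Case E.* We have $T/y_{T_e}^2=O_p(1)$, so the proof of Theorem 3(iv) applies with the same $n$. As $m\to\infty$ and $m/n\to0$ in probability, (A.13) gives $\ell(x)/m\to x$ in probability. The upper endpoint follows from (A.14) with $k=T_e$.

For the lower endpoint, let $k\in(T_e-n,T_e)$ be the date of an accepted candidate. Then $d_aV_{k,T_e}=S^0_{k,T_e}-S_{k,T_e}$. Since $T_e$ is nonrandom, Doob's inequality gives
$$\max_{T_e-n\le s\le T_e}|\rho S^0_{s,T_e}|=O_p(\rho\sqrt{nT})=O_p(L^{3/4}).$$
By (A.7) and (A.9), $|\rho S_{k,T_e}|\le K\sqrt{L\log L}$. Thus $v_{k,T_e}=O_p(L^{3/4})$, and (A.13) yields $T_e-k=o_p(m)$, uniformly over such $k$.

*Case R.* We have $Ey_{T_c}^2\le KT\phi_a^{2T}$. Because $\alpha>\beta$,

$$Ey_t^2\le\phi_b^{\kappa T}Ey_{T_c}^2+(1-\phi_b^2)^{-1}\le K/\rho\qquad\text{for }T_r-\kappa T/2\le t\le T_r. \tag{A.15}$$

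In particular, $y_{T_r}=o_p(\sqrt m)$. By Donsker's theorem, as processes in $r$ on compact intervals,

$$\frac{v_{T_r,T_r+\lfloor rm\rfloor}}{2\gamma L}=\frac{V_{T_r,T_r+\lfloor rm\rfloor}}{m^2}\Rightarrow\int_0^rW^2(u)\,du. \tag{A.16}$$

The limit is almost surely continuous, strictly increasing, and unbounded, so its first passage times are continuous functionals. By Brownian scaling, the passage time through $x$ is distributed as $H(x)$. The cap in the definition of $\ell(x)$ is of larger order than $m$, and therefore $\ell(x)/m\Rightarrow H(x)$. The same argument applies conditionally on the path up to $T_r$, along any sequence of values $y_{T_r}=o(\sqrt m)$.

For the upper endpoint, let $h:=\lceil1/\rho\rceil$. Then $\log(T/h)=\gamma L+O(1)$, and $v_{T_r,T_r+h}=O_p(1)$ by (A.15). Lemma A.3 with $k=T_r$ shows that every accepted date $k'>T_r$ has $v_{T_r,k'}\le2\gamma L+o_p(L)$. By (A.16) and the strict increase of its limit, $k'\le T_r+\ell(1)+\eta m$ for all such $k'$ with probability tending to one.

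For the lower endpoint, suppose that the smallest accepted date $k$ is less than $T_r$. Apply (A.12) with $\vartheta=0$ and $t=T_r$. By (A.4), (A.9), (A.15), and $\rho L^2\to0$,

$$\rho(T_r-k)\le O_p(1)+K\sqrt{(1+v_{k,T_r})\log(2+v_{k,T_r})}. \tag{A.17}$$

By (A.7), $v_{k,T_r}\le KL$. Hence $T_r-k\le n_1:=\lfloor L^{2/3}/\rho\rfloor$ with probability tending to one. On this event, $v_{k,T_r}\le v_{T_r-n_1,T_r}$, which is $O_p(L^{2/3})$ by (A.15). A second use of (A.17) gives $\rho(T_r-k)=O_p(L^{1/3}\sqrt{\log L})$, so $T_r-k=o_p(m)$. ∎

The lower bounds rest on the following construction. We study either the emergence or the recovery date, with the other two dates nonrandom. Let $\bar t\le T$ be a nonrandom time no later than the next break, if there is one. Let $P_\infty$ be the law under which the break under study does not occur before $\bar t$, and let $\mathcal G_t:=\sigma(y_1,\dots,y_t)$. The construction has three inputs.

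- Stopping times $s_1\le\dots\le s_N$ of $\{\mathcal G_t\}$, none earlier than the preceding break. We write $P_i$ for the law under which the break occurs at $s_i$, and $\Lambda_{i,t}$ for the likelihood ratio of $P_i$ to $P_\infty$ on $\mathcal G_t$.
- Stopping times $t_i\in[s_i,\bar t]$ of $\{\mathcal G_t\}$ and an integer $w\ge1$ such that $t_i\le s_{i+w}$ whenever $i+w\le N$.
- $\mathcal G_t$-measurable weights $\pi_{i,t}\ge0$ that vanish unless $s_i\le t\le t_i$ and satisfy $\Pi_i:=\sum_t\pi_{i,t}\le K$.

**Lemma A.4.** *Suppose that, for some constants $\Gamma=\Gamma_T$,*

$$
\text{(a) }\frac{w\Gamma}N\to0,\qquad
\text{(b) }\max_iP_i\Big(\max_{t\le t_i}\Lambda_{i,t}>\Gamma\Big)\to0,\qquad
\text{(c) }\max_iE_i\big|E_i[\Pi_i\mid\mathcal G_{s_i}]-1\big|\to0 .
$$

*Then there is a timing rule, with law $P^*$ and break date $\tau^*\in[s_1,\bar t]$, such that*

$$
\sup_{0\le f\le1}\Big|E^*f(\tau^*,\mathbf y)-\frac1N\sum_{i=1}^NE_i\sum_t\pi_{i,t}f(t,\mathbf y)\Big|\to0. \tag{A.18}
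$$

**Proof:** Let $Z_i:=\sum_t\pi_{i,t}\Lambda_{i,t}$ and $Z:=N^{-1}\sum_iZ_i$. We first show that $E_\infty|Z-1|\to0$.

The laws $P_i$ and $P_\infty$ agree on $\mathcal G_{s_i}$, and a termwise change of measure gives $E_\infty[Z_i\mid\mathcal G_{s_i}]=E_i[\Pi_i\mid\mathcal G_{s_i}]$. Define $\tilde Z_i:=\sum_t\pi_{i,t}\Lambda_{i,t}\mathbf 1\{\Lambda_{i,t}\le\Gamma\}$. By (b), uniformly in $i$,
$$E_\infty(Z_i-\tilde Z_i)=E_i\sum_t\pi_{i,t}\mathbf 1\{\Lambda_{i,t}>\Gamma\}\to0 .$$
The variable $\zeta_i:=\tilde Z_i-E_\infty[\tilde Z_i\mid\mathcal G_{s_i}]$ is $\mathcal G_{t_i}$-measurable, so $E_\infty\zeta_i\zeta_j=0$ for $j\ge i+w$. Also, $E_\infty\zeta_i^2\le K\Gamma E_\infty Z_i\le K^2\Gamma$. By (a),
$$E_\infty\Big(\frac1N\sum_i\zeta_i\Big)^2\le\frac{2wK^2\Gamma}{N}\to0 .$$
Together with (c), these facts give $E_\infty|Z-1|\to0$.

Now let $A_t:=N^{-1}\sum_i\sum_{u\le t}\pi_{i,u}\Lambda_{i,u}$, with $A_{-1}:=0$. This process is adapted and nondecreasing, and $A_{\bar t}=Z$. Include in $\mathcal F_0$ a variable $U$ that is uniform on $(0,1)$ and independent of the shocks. Let the break occur at
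$$\tau^*:=\min\{t:A_t\ge U\}\wedge\bar t .$$

Let $f_t(y_1,\dots,y_t)$ be the expectation of $f(t,\mathbf y)$ when the post-break dynamics, including any later nonrandom breaks, apply after $t$. Up to $\tau^*$ the process evolves as under $P_\infty$. Integrating over $U$ gives
$$E^*f(\tau^*,\mathbf y)=E_\infty\Big[\sum_{t\le\bar t}f_t\,(A_t\wedge1-A_{t-1}\wedge1)+f_{\bar t}\,(1-Z)^+\Big].$$
On $\{s_i\le t\}$, we have $E_i[f(t,\mathbf y)\mid\mathcal G_t]=f_t$, because the future of the process does not depend on when the break occurred. Hence
$$\frac1N\sum_iE_i\sum_t\pi_{i,t}f(t,\mathbf y)=E_\infty\sum_{t\le\bar t}f_t\,(A_t-A_{t-1}).$$
The two right sides differ by at most $E_\infty(Z-1)^++E_\infty(1-Z)^+=E_\infty|Z-1|$. ∎

**Proof of Theorem 5:** Let $s_1<\dots<s_N$ enumerate $\mathcal S$, and index the inputs by $s\in\mathcal S$. Let $\ell_s(x)$ be defined by (6) with $s$ in place of $\tau$, and put $t_s:=s+\ell_s(x)$. This is a stopping time because $V_{s,t+1}$ is $\mathcal G_t$-measurable. Take
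$$w:=\lceil T^{1-\gamma}L^2\rceil,\qquad\bar t:=s_N+w,\qquad\Gamma:=T^{\gamma(1+x)/2}.$$
Since $w=o(T)$, the time $\bar t$ is admissible. Condition (a) holds because $w\Gamma/N\le KL^2T^{-\gamma(1-x)/2}$.

In both cases, the break raises the coefficient by $\rho$. Under $P_s$, for $s\le t\le t_s$,
$$\log\Lambda_{s,t}=\rho S^0_{s,t}+v_{s,t}/2\qquad\text{and}\qquad v_{s,t}/2\le x\gamma L .$$
Apply Ville's inequality to $\exp(\xi\rho S^0_{s,t}-\xi^2v_{s,t}/2)$ with $\xi:=(1-x)/(4x)$. This gives
$$P_s\Big(\max_{t\le t_s}\Lambda_{s,t}>\Gamma\Big)\le\exp\Big\{-\xi\,\frac{1-x}2\,\gamma L+\xi^2x\gamma L\Big\}=T^{-\gamma(1-x)^2/(16x)},$$
which is (b). With $\pi_{s,t}:=\mathbf 1\{t=t_s\}$, we have $\Pi_s=1$, so (c) holds. Then (A.18) is the assertion. ∎

**Proof of Theorem 6:** (i) Fix $x\in(0,1)$ and keep $t_s$, $w$, $\bar t$, and $\Gamma$ from the preceding proof, so that (a) and (b) hold. Let $m_s$ be the value of $m$ when $\tau=s$, which is $\mathcal G_s$-measurable. Put $\mu:=E\min(H(x),z)>0$ and
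$$\pi_{s,t}:=\frac{\mathbf 1\{s<t\le t_s,\ t-s\le zm_s\}}{m_s\mu}.$$
Then $\Pi_s=\min(\ell_s(x),\lfloor zm_s\rfloor)/(m_s\mu)\le z/\mu$.

Consider any sequence $s=s_T\in\mathcal S$. In Case E, $\Pi_s\to1$ in probability by Theorem 4. In Case R, $E_s[\Pi_s\mid\mathcal G_s]\to1$ in probability by the conditional statement following (A.16). Bounded convergence gives (c).

Apply (A.18) to $f(t,\mathbf y):=P(t\in C\mid\mathbf y)$. For any set $C$, we obtain
$$P^*(\tau^*\in C)\le\frac1\mu\,\bar E\min\Big(\frac{|C|}m,z\Big)+o(1).$$
The rule does not depend on $C$, so the second claim follows. If $C$ is valid, the left side is at least $1-\delta$. Letting $x\uparrow1$ after $T\to\infty$ proves the first claim.

(ii) Fix $x\in(0,1)$ and let $\rho=\rho_a$. Set $\bar t:=\lfloor T/4\rfloor$, $T_c:=\lceil T/2\rceil$, and $T_r:=T_c+\lceil T/4\rceil$, and define
$$n:=\lfloor xn_e\rfloor,\qquad N:=\lfloor T^{(1-\alpha)/4}\rfloor,\qquad R:=\lfloor T/(8N)\rfloor .$$
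Then $1/\rho\le n\le R$ and $N\sqrt{n/R}\to0$. Let $s_1:=0$, $t_i:=s_i+n$, and
$$s_{i+1}:=\min\{t\ge t_i:|y_t|\le\rho^{-1/2}\}\wedge(t_i+R).$$
As $t_N\le N(n+R)\le T/4$, all the rules involved satisfy Assumption 2. Take $w:=1$, $\Gamma:=\sqrt N$, and $\pi_{i,t}:=\mathbf 1\{s_i<t\le t_i\}/n$. Conditions (a) and (c) are immediate.

To verify (b), embed the random walk under $P_\infty$ in a Brownian motion observed at integer times. Outside an event of probability at most $KT\exp\{-1/(2\rho)\}$, the motion stays within $\rho^{-1/2}$ of $y_t$ on $[t,t+1]$ for every $t\le\bar t$. A zero in $[t_i,t_i+R]$ then implies $|y_{s_{i+1}}|\le\rho^{-1/2}$. Given a past with $|y_{s_i}|\le\rho^{-1/2}$, the reflection principle bounds the probability of no such zero by
$$\frac{E_\infty[\,|y_{t_i}|\mid\mathcal G_{s_i}]}{\sqrt R}\le\frac{\rho^{-1/2}+\sqrt n}{\sqrt R}\le2\sqrt{n/R}.$$
Since $|y_0|\le\rho^{-1/2}$, a union bound gives $P_\infty(\max_i|y_{s_i}|>\rho^{-1/2})\to0$. Because $P_i$ and $P_\infty$ agree on $\mathcal G_{s_i}$, we also have $\max_iP_i(|y_{s_i}|>\rho^{-1/2})\to0$.

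On $\{|y_{s_i}|\le\rho^{-1/2}\}$, we have $E_i[y_{s_i+j}^2\mid\mathcal G_{s_i}]\le2\phi_a^{2j}/\rho$ for $0\le j\le n$. Hence
$$E_i[v_{s_i,t_i}\mid\mathcal G_{s_i}]\le\phi_a^{2n}\le\exp(2\rho n)\le L^x .$$
By the inequalities of Markov and Doob, $\max_{t\le t_i}\log\Lambda_{i,t}=O_p(L^x)$ under $P_i$, uniformly in $i$. As $\log\Gamma$ is of order $L$, condition (b) follows.

Lemma A.4 now gives, uniformly over all sets $C$,

$$P^*(T_e\in C)\le\frac1N\sum_{i=1}^NE_i\min\Big(\frac{|C|}n,1\Big)+o(1). \tag{A.19}$$

This holds for each $x<1$. By a diagonal argument, it also holds along a sequence $x=x_T$ that increases to one sufficiently slowly, and then $n/n_e\to1$. If $C$ is valid, the left side of (A.19) is at least $1-\delta$, which proves the first claim. For the second, apply (A.19) to $C:=\{t:|t-\hat T_e|\le zn_e\}$, which contains at most $2zn_e+1$ dates. ∎
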